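\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{A One-Step Proof that Weak Noise Benefits Truth Seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Why can a single truth seeker lead a whole noisy group to the truth? For the Hegselmann--Krause truth seeking model on $[0,1]$ with at least one truth seeker, Su and Yu proved that sufficiently weak independent uniform noise almost surely brings all opinions into an explicit neighborhood of the truth. We give a simpler proof, which looks at only one step of the dynamics. There is a set of states near the truth that cannot be left. Outside this set, a function bounded between two positive constants at least doubles in conditional mean at every step, so the set must be reached. The proof is self-contained and gives the same precision. It covers the larger noise range $0<\delta\leq m\epsilon/(n+2m)$, where $n$ is the group size, $m$ the number of truth seekers and $\epsilon$ the confidence threshold.
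\end{abstract}

\section{Introduction}\label{Secintro}

Opinion dynamics studies how simple rules of individual behavior produce agreement or disagreement in a group. In the Hegselmann--Krause (HK) model \cite{HK2002}, each agent repeatedly averages the opinions that are close to its own. Hegselmann and Krause later added truth seekers, who are also attracted to a fixed true value \cite{HK2006}. The truth seekers converge to this value \cite{KR2011}, but other agents may lose contact with them and remain wrong forever.

Random noise, which can represent freely circulating information, changes this picture. Su, Chen and Hong \cite{SCH2017} showed that weak noise brings the HK model to an approximate consensus. Su and Yu \cite{SY} then showed that in the presence of a truth seeker it brings everybody close to the truth. Their proof first confines the truth seekers and the other agents to two intervals around the truth. To reach these intervals, it prescribes a state-dependent protocol for the noise and estimates the probability that the protocol is followed for a long run of steps. It then restarts this estimate on successive blocks of time and passes to the limit in a product of conditional probabilities. This scheme appears already in \cite{SCH2017}. It is used for stubborn agents in \cite{SGCC}, where the theorem of \cite{SY} is quoted without a new proof, and it takes the form of a general reachability lemma in \cite{CSDH}. We know of no other proof of the theorem of \cite{SY}.

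In this paper we prove that theorem without runs of noise, time blocks or restarts. Let $d(t)$ be the largest distance of an opinion from the truth. For a large constant $\lambda$, the quantity $\lambda^{-d(t)}$ at least doubles in conditional mean whenever $d(t)$ exceeds the noise strength. One favorable outcome of the noise accounts for the whole doubling, and all other outcomes can be discarded by positivity. Since $\lambda^{-1}\leq\lambda^{-d(t)}\leq1$, this cannot continue forever. For the confinement, we follow the diameter and the average error of the group. This treats all agents at once, and it leads to a bound on the noise that does not involve the attraction strength of the truth.

Several ingredients are borrowed. The division into confinement and entrance, and the use of the diameter, come from \cite{SCH2017}. The precision constants and the one-step probability $4^{-n}$ come from \cite{SY}. Bounding an entrance time by a one-step drift is Foster's method \cite{Foster1953}, and exponential test functions are standard in drift analysis \cite{Hajek1982}. Our contribution is the choice of an invariant set and a test function that reduce the theorem to a few lines. Everything we use is proved below.

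Section \ref{Secmodel} sets up the model, and Section \ref{Secresult} contains the theorem and its proof. Section \ref{Secexam} compares it with \cite{SY} on two examples, and Section \ref{Secconc} gives a summary.

\section{Preliminary and Formulation}\label{Secmodel}

\subsection{Truth Seeking Model}

The agents $i\in\mathcal V=\{1,\ldots,n\}$ hold opinions $x_i(t)\in[0,1]$ at times $t=0,1,\ldots$, and the truth is a number $A\in[0,1]$. For a confidence threshold $\epsilon\in(0,1]$, the neighbors of $i$ are
\[
\mathcal N_i(t)=\{j\in\mathcal V:|x_j(t)-x_i(t)|\leq\epsilon\}.
\]
A set $\mathcal S\subseteq\mathcal V$ of $m\geq1$ truth seekers is attracted to $A$ with strength $\alpha\in(0,1]$. Put $\alpha_i=\alpha$ for $i\in\mathcal S$ and $\alpha_i=0$ otherwise. In the noise-free model of \cite{HK2006}, agent $i$ moves to $A+z_i(t)$, where
\begin{equation}\label{zdef}
z_i(t)=\frac{1-\alpha_i}{|\mathcal N_i(t)|}\sum_{j\in\mathcal N_i(t)}\big(x_j(t)-A\big).
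\end{equation}

\subsection{Free Information Flow}

Let $\xi_i(t)\in[-\delta,\delta]$, for $i\in\mathcal V$ and $t\geq1$, be independent and uniformly distributed, with $\delta>0$. The model of \cite{SY} is
\begin{equation}\label{model}
x_i(t+1)=\Pi\big(A+z_i(t)+\xi_i(t+1)\big),\qquad \Pi(u)=\min\{1,\max\{0,u\}\}.
\end{equation}
The truncation $\Pi$ fixes $A$ and does not increase distances. Hence
\begin{equation}\label{trunc}
|x_i(t+1)-A|\leq|z_i(t)+\xi_i(t+1)|.
\end{equation}
We write $\mathcal F_t$ for the $\sigma$-algebra generated by the noise up to time $t$.

\subsection{Approaching the Truth}

Since the noise never stops, success is measured by an asymptotic error bound.

\begin{defn}[\cite{SY}]
Let $d(t)=\max_{i\in\mathcal V}|x_i(t)-A|$. The system approaches the truth with $\phi$-precision if $\limsup_{t\to\infty}d(t)\leq\phi$ almost surely (a.s.).
\end{defn}

\section{Main Results}\label{Secresult}

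Set
\begin{equation}\label{parameters}
r=\frac{n\delta}{m\alpha},\qquad \bar\delta=r+\delta,\qquad \delta^*=\frac{m\epsilon}{n+2m}.
\end{equation}

\begin{thm}\label{main}
Consider the system \eqref{zdef}--\eqref{model} with $1\leq m\leq n$, $\alpha\in(0,1]$, $\epsilon\in(0,1]$ and $\delta\in(0,\delta^*]$. For every $x(0)\in[0,1]^n$ there is a stopping time $T$ with $E\,T<\infty$ such that
\[
|x_i(t)-A|\leq(1-\alpha_i)r+\delta\qquad\text{for all }i\in\mathcal V\text{ and }t>T.
\]
In particular, the system approaches the truth with $\bar\delta$-precision.
\end{thm}

\begin{rem}
Theorem 1 of \cite{SY} asserts the same precision $\bar\delta=\max\{(1-\alpha)r+\delta,\,r+\delta\}$ for $0<\alpha<1$ and
\[
0<\delta\leq\underline\delta=\min\Big\{\frac{m\alpha\epsilon}{2n+(2m-n)\alpha},\ \delta^*\Big\},
\]
so it is contained in Theorem \ref{main}. The denominator of the first term equals $\alpha(n+2m)+2n(1-\alpha)$, and therefore $\underline\delta<\delta^*$ for all these $\alpha$. As $\alpha\to0$, the bound $\underline\delta$ tends to zero while $\delta^*$ is unchanged.
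\end{rem}

For instance, the range $(0,\epsilon/8]$ in Corollary 1 of \cite{SY} can be doubled, because $m\geq n/2$ and $\alpha=1/2$ give $r\leq4\delta$ and $\delta^*\geq\epsilon/4$.

\begin{cor}
If $m=\lceil n/2\rceil$, $\alpha=1/2$ and $\delta\in(0,\epsilon/4]$, then the system approaches the truth with $5\delta$-precision.
\end{cor}

The proof of Theorem \ref{main} uses two facts about a single step. The first is that the set
\[
K=\Big\{x\in[0,1]^n:\ \max_{i,j}|x_i-x_j|\leq\epsilon,\quad \frac1n\sum_{i}|x_i-A|\leq r\Big\}
\]
cannot be left.

\begin{lem}\label{stay}
Let $\delta\leq\delta^*$. If $x(t)\in K$, then $|x_i(t+1)-A|\leq(1-\alpha_i)r+\delta$ for all $i$, and $x(t+1)\in K$.
\end{lem}

\begin{proof}
All agents are neighbors at time $t$. Thus $z_i(t)=(1-\alpha_i)\mu$, where $\mu=\frac1n\sum_j(x_j(t)-A)$ satisfies $|\mu|\leq r$. The stated bounds follow from \eqref{trunc}, and their average over $i$ is $(1-m\alpha/n)r+\delta=r$. Since $\Pi$ does not increase distances, we also have
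\[
|x_i(t+1)-x_j(t+1)|\leq\alpha r+2\delta=\frac{n+2m}{m}\,\delta\leq\epsilon.\qedhere
\]
\end{proof}

The second fact corresponds to inequality (14) of \cite{SY}.

\begin{lem}\label{move}
On the event $\{d(t)\geq\delta\}$ we have $P\{d(t+1)\leq d(t)-\delta/2\mid\mathcal F_t\}\geq4^{-n}$.
\end{lem}

\begin{proof}
Put $b=d(t)-\delta/2\geq\delta/2$ and $z_i=z_i(t)$, and note that $|z_i|\leq d(t)$ by \eqref{zdef}. Given $\mathcal F_t$, the variables $z_i+\xi_i(t+1)$ are independent and uniform on $[z_i-\delta,z_i+\delta]$. By \eqref{trunc}, it suffices that each of these intervals shares a segment of length $\delta/2$ with $[-b,b]$. By symmetry assume $z_i\geq0$. Take the segment $[0,\delta/2]$ if $z_i\leq\delta/2$, and $[z_i-\delta,z_i-\delta/2]$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $T=\inf\{t\geq0:x(t)\in K\}$. By Lemma \ref{stay}, we only have to show that $E\,T<\infty$. Define
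\[
\lambda=(2\cdot4^n)^{2/\delta},\qquad W(t)=\lambda^{-d(t)}\in[\lambda^{-1},1].
\]
Since $2\delta\leq\epsilon$ and $\delta\leq r$, the inequality $d(t)\leq\delta$ implies $x(t)\in K$. So $d(t)>\delta$ on the event $\{T>t\}\in\mathcal F_t$. On this event, Lemma \ref{move} and the positivity of $W$ give
\[
E[W(t+1)\mid\mathcal F_t]\geq4^{-n}\lambda^{\delta/2}\,W(t)=2W(t)\geq W(t)+\lambda^{-1}.
\]
Summing the increments of $W$ up to time $\min\{T,k\}$, we obtain
\[
1\geq E\big[W(\min\{T,k\})-W(0)\big]
=\sum_{t=0}^{k-1}E\big[(W(t+1)-W(t))I_{\{T>t\}}\big]
\geq\lambda^{-1}\sum_{t=0}^{k-1}P\{T>t\}.
\]
Letting $k\to\infty$ gives $E\,T\leq\lambda$.
\end{proof}

\begin{rem}
The truth seekers need not have equal strengths. For any $\alpha_1,\ldots,\alpha_n\in[0,1]$, not all zero, put $r=n\delta/\sum_i\alpha_i$ and replace the hypothesis $\delta\leq\delta^*$ by
\[
\big(\max_i\alpha_i-\min_i\alpha_i\big)r+2\delta\leq\epsilon.
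\]
In Lemma \ref{stay} the bounds again average to $r$, and the left side above bounds the new diameter. We still have $2\delta\leq\epsilon$ and $\delta\leq r$, so the rest of the proof and its conclusion are unchanged.
\end{rem}

\begin{rem}
The bound $E\,T\leq\lambda$ is crude, and we do not claim the finiteness of the mean as new. It can also be extracted from the block argument of \cite{SY}. For related noisy HK models, see the geometric tail bounds in \cite{CSDH} and the integrability result in \cite{SJYC}.
\end{rem}

\section{Examples}\label{Secexam}

Take the parameters simulated in \cite{SY}, namely $n=20$, $m=10$, $\alpha=0.5$, $\epsilon=0.2$ and $A=0.8$. Then $\underline\delta=0.025$, $\delta^*=0.05$ and $r=4\delta$. For every $\delta\in(0,0.05]$, Theorem \ref{main} shows that a.s.\ the truth seekers eventually stay within $3\delta$ of the truth, and the other agents within $5\delta$.

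The same parameters show why the diameter is included in the definition of $K$. Let $\delta=0.025$, place two agents who are not truth seekers at $A\pm5\delta$, and place all others at $A$. This state satisfies the two bounds $3\delta$ and $5\delta$, but its diameter is $0.25>\epsilon$. So these bounds alone do not make all agents neighbors, contrary to inequality (8) in the arXiv version of \cite{SY}. The theorem stated there is unaffected: by Lemma \ref{stay}, no such state occurs after $K$ has been entered.

\section{Conclusions}\label{Secconc}

The theorem of Su and Yu follows from two properties of a single update: the set $K$ is invariant, and outside $K$ the function $\lambda^{-d(t)}$ at least doubles in conditional mean. With at least one truth seeker and independent uniform noise, this gives their precision for every positive noise strength up to $m\epsilon/(n+2m)$. The argument does not determine the true order of the time needed to reach $K$.

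\end{document}
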